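# The Menshov–Rademacher theorem for best approximation in $L_p$ and the failure of Carleson's theorem in $H^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the almost everywhere convergence of metric projections onto increasing sequences of closed convex subsets of $L_p$, $1<p<\infty$. We first show that they converge almost everywhere if the errors $E_n$ satisfy $\sum(E_{n-1}^p-E_n^p)\log^2n<\infty$, and that the factor $\log^2n$ is optimal for every $p$, even for subspaces. We then prove that, for every $p\neq2$, there is a function in the disc algebra whose analytic polynomials of best $L_p$ approximation are unbounded at almost every point of the circle. As an application, we obtain the same conclusion for real continuous functions of $d\ge2$ variables and trigonometric polynomials with cubic spectrum. In both settings divergence is generic.

*Keywords:* Metric projection; Generalized decomposition theorem; Duality mapping; Menshov–Rademacher theorem; Carleson theorem; Hardy space

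## 1. Introduction

Let $K$ be a closed convex cone in a reflexive, strictly convex and smooth Banach space. Alber's decomposition theorem [2] states that

$$f=P_Kf+J^{-1}\Pi_{K^0}Jf,\qquad \langle \Pi_{K^0}Jf,P_Kf\rangle=0,$$

where $J$ is the duality mapping, $P_K$ is the metric projection and $\Pi_{K^0}$ is the generalized projection onto the polar cone. It takes the place of Moreau's decomposition [15] and, for subspaces, of the orthogonal decomposition. Song and Cao [18] gave a short proof and used the theorem to compute metric projections onto hyperplanes, half-spaces and ice cream cones. A further extension is in [8].

In $L_2$, applying the decomposition along a chain $M_0\subset M_1\subset\cdots$ of subspaces produces an orthogonal series with partial sums $P_{M_n}f$. In $L_p$ the projections still converge in norm, but they depend nonlinearly on $f$. It is natural to ask how much of the pointwise theory of orthogonal series survives. That theory has three basic results: the martingale convergence theorem, the Menshov–Rademacher theorem (see [14]), and Carleson's theorem [7,12] with its version for cubic partial sums [9,17].

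Andô and Amemiya [3] extended the first of these to metric projections in $L_p$. For polynomials of best $L_p$ approximation, Jackson [13] obtained uniform convergence under smoothness assumptions (see also [11, Section 6.2]), and metric projections in $H^p$ are studied in [4]. We know of no published counterpart of the Menshov–Rademacher theorem for $p\ne2$, and of no earlier divergence result of the kind proved here.

In this paper, we first extend the Menshov–Rademacher theorem to arbitrary chains of closed convex sets in $L_p$, $1<p<\infty$, and show that its multiplier $\log^2n$ remains exact (Theorems 3.1 and 3.2). Our main result is that Carleson's theorem for power series does not extend. For every $p\in(1,\infty)\setminus\{2\}$, the analytic polynomials of best $L_p$ approximation to a generic function of the disc algebra are unbounded almost everywhere on the circle (Theorem 5.1). Finally, for the same $p$, we transfer this to real continuous functions on $\mathbb T^d$, $d\ge2$, and cubic spectra (Theorem 5.2).

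The reason for the divergence is that, when $p\ne2$, the high frequencies which have not yet been approximated change the best choice of the low ones. We arrange this influence to have jumps that travel around the circle as the degree grows. Near the jumps, the low frequency part of the error follows a planar differential equation in the logarithm of the scale, and we steer it far from the origin. Travelling logarithmic singularities also underlie Menshov's example [14] and the counterexample of Muscalu, Tao and Thiele [16]. Denisov's counterexample to a strong form of the nonlinear Carleson conjecture (see [5, Section 1.5]) is a related negative result in scattering theory. None of these concerns metric projections in $L_p$ with $p\ne2$.

## 2. Preliminaries

Throughout, $1<p<\infty$ and $q=p/(p-1)$. The spaces $L_p$ may be real or complex, with the pairing $\langle g,h\rangle=\operatorname{Re}\int\bar gh$. Put

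$$J_p(w)=|w|^{p-2}w,\qquad V(w)=|w|^{p/2-1}w,\qquad J_p(0)=V(0)=0.$$

Applied pointwise, $J_p$ maps $L_p$ continuously into $L_q$, and $J_p(f)$ is a positive multiple of $Jf$. The letters $c,C$ denote positive constants depending only on $p$, unless we say otherwise.

We use the basic variational principle in the following form (see [18, Section 2]).

**Lemma 2.1.** *Let $K\subset L_p$ be nonempty, closed and convex, and let $g\in K$. Then $g=P_Kf$ if and only if $\langle J_p(f-g),h-g\rangle\le0$ for all $h\in K$. For a closed subspace $M$ and $g\in M$, the condition reads $J_p(f-g)\in M^\perp$.*

Thus a projection onto $M$ can be identified by exhibiting a decomposition $f=g+J_p^{-1}(\phi)$ with $g\in M$ and $\phi\in M^\perp$. An approximate decomposition will suffice.

**Lemma 2.2.** *For all $B,\eta>0$ there is $\delta=\delta(p,B,\eta)>0$ with the following property. If $M$ is a closed subspace, $g\in M$, $\phi\in M^\perp$, $\|f-g\|_p\le B$ and $\|J_p(f-g)-\phi\|_q\le\delta$, then $\|P_Mf-g\|_p\le\eta$. In particular, $P_M$ is continuous.*

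**Proof.** Let $r=f-g$ and $r'=f-P_Mf$. Then $\|r'\|_p\le B$ and $r-r'\in M$. The standard monotonicity inequality for $J_p$ gives

$$c\int(|r|+|r'|)^{p-2}|r-r'|^2\le\langle J_p(r)-J_p(r'),r-r'\rangle=\langle J_p(r)-\phi,r-r'\rangle\le2B\delta .$$

The integral is at least $\|r-r'\|_p^p$ if $p\ge2$. By Hölder's inequality, it is at least $(2B)^{p-2}\|r-r'\|_p^2$ if $p<2$. □

We also need the following inequality, familiar from the theory of the $p$-Laplacian:

$$c\,|V(a)-V(b)|^2\le\tfrac1p|a|^p-\tfrac1p|b|^p-\operatorname{Re}\big(\overline{J_p(b)}(a-b)\big),\qquad a,b\in\mathbb C. \tag{1}$$

For $b=0$ it is clear. Otherwise we may take $b=1$. Both sides are then continuous and positive for $a\ne1$, comparable to $|a-1|^2$ near $1$, and comparable to $|a|^p$ near infinity.

We identify the unit circle $\mathbb T$ with $[0,2\pi)$ and write $m$ for normalized Lebesgue measure on it. The open unit disc is $\mathbb D$, and $\omega_z$ is harmonic measure at $z\in\mathbb D$. For the Hardy spaces $H^p$ and the disc algebra $A(\mathbb D)$ we refer to [10]. The gradient of a real function on $\mathbb C$ is regarded as the complex number $(\partial_1+i\partial_2)$ applied to that function.

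## 3. The Menshov–Rademacher theorem for metric projections

**Theorem 3.1.** *Let $1<p<\infty$. Let $K_0\subset K_1\subset\cdots$ be nonempty closed convex subsets of $L_p(\mu)$, and let $K_\infty$ be the closure of their union. If $f\in L_p(\mu)$ and the errors $E_n=\operatorname{dist}(f,K_n)$ satisfy*

$$\sum_{n\ge1}(E_{n-1}^p-E_n^p)\log^2n<\infty,$$

*then $P_{K_n}f\to P_{K_\infty}f$ almost everywhere.*

**Proof.** Put $r_n=f-P_{K_n}f$ and $\xi_n=V(r_n)$ for $0\le n\le\infty$, and put $a_n=E_{n-1}^p-E_n^p$. For $k<n\le\infty$, Lemma 2.1 gives $\langle J_p(r_n),r_k-r_n\rangle\ge0$. Integrating (1), we obtain the following substitute for the Pythagorean theorem (compare [1]):

$$\|\xi_k-\xi_n\|_2^2\le C(E_k^p-E_n^p)=C\sum_{k<i\le n}a_i .$$

The classical argument now applies. First, $\sum_j\|\xi_{2^j}-\xi_\infty\|_2^2\le C\sum_i a_i(1+\log i)<\infty$, so $\xi_{2^j}\to\xi_\infty$ a.e.

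Next, for $2^j<n\le2^{j+1}$, the difference $\xi_n-\xi_{2^j}$ is a sum of at most $j+1$ increments over dyadic subintervals of $(2^j,2^{j+1}]$. Apply the Cauchy–Schwarz inequality and sum over all these subintervals. This gives

$$\int\max_{2^j<n\le2^{j+1}}|\xi_n-\xi_{2^j}|^2\,d\mu\le C(j+1)^2\sum_{2^j<i\le2^{j+1}}a_i .$$

The right side is summable in $j$. Hence $\xi_n\to\xi_\infty$ a.e., and so $r_n\to r_\infty$ a.e. □

To show that the theorem is sharp we need an $L_p$ version of Menshov's example.

**Lemma 3.1.** *For every $N\ge2$ there are real functions $r_0,\dots,r_N$ on a standard nonatomic probability space such that $\|r_0\|_p\le C$,*

$$\int J_p(r_i)=0,\qquad \int J_p(r_i)(r_k-r_i)=0\quad(0\le k\le i\le N),$$

*and $\max_i|r_i|\ge c(\log N)^{2/p}$ with probability at least $1/2$.*

**Proof.** On the real line put

$$L(x)=\log\Big(e+\frac1{|x|+1/N}\Big),\qquad R(x)=L(x)^{2/p}e^{-x^2}.$$

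Both $R$ and $J_p(R)$ have the form $h=L^\beta e^{-bx^2}$, with $\beta=2/p$ and $\beta=2/q$ respectively. For $x>0$ we have $|h'|\le CL^{\beta-1}/x$ and $|h''|\le CL^{\beta-1}/x^2$. Since $L\ge1$, $|xL'|\le1$ and $|\beta-1|<1$, we also have

$$L(x)^{\beta-1}\le L(1/\xi)^{\beta-1}(1+|\log x\xi|),\qquad x,\xi>0.$$

Write $\hat h(\xi)=-\frac2\xi\int_0^\infty h'(x)\sin\xi x\,dx$. Use $|\sin\xi x|\le\xi x$ on $(0,1/\xi)$ and integrate by parts on $(1/\xi,\infty)$. The result is $|\hat h(\xi)|\le CL(1/\xi)^{\beta-1}/\xi$ for $\xi\geq1$. Moreover, $|\hat h|\le\|h\|_1\le C$.

Since $(2/p-1)+(2/q-1)=0$, the even function $\Gamma=J_p(R)*R$ satisfies $|\hat \Gamma(\xi)|\le C_0/(1+\xi^2)$, where $C_0$ depends only on $p$. Consequently

$$C_0e^{-|t|}-\Gamma(t)=\int_{\mathbb R}\cos t\xi\,d\nu(\xi)$$

for a finite positive absolutely continuous measure $\nu$.

Let $\kappa=\int|\cos\theta|^p\,dm(\theta)$. Consider the disjoint union of $(\mathbb R,dx)$ and $(\mathbb R\times\mathbb T,\ \kappa^{-1}\nu\otimes m)$. Let $\rho_t$ equal $R(x-t)$ on the first part and $\cos(t\xi+\theta)$ on the second. Because

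$$\int J_p(\cos(\theta+a))\cos\theta\,dm(\theta)=\kappa\cos a,$$

we have $\int J_p(\rho_t)\rho_s=C_0e^{-|t-s|}$.

Put $r_i=e^{-i/N}\rho_{i/N}$. Then $\int J_p(r_i)r_k=C_0e^{-pi/N}$ for all $k\le i$. Also $\max_i|r_i(x)|\ge c(\log N)^{2/p}$ for $x\in[0,1]$.

Finally, choose a strictly positive probability density $\Delta$ that equals $1/2$ on $[0,1]$. Pass to the corresponding probability measure and multiply each $r_i$ by $\Delta^{-1/p}$. This preserves the integrals $\int J_p(r_i)r_k$. Multiplying all the $r_i$ by one independent random sign gives $\int J_p(r_i)=0$. □

**Theorem 3.2.** *Let $1<p<\infty$, and let $(\gamma_n)$ be positive and nondecreasing with $\liminf\gamma_n/\log^2n=0$. Then there are $f$ in the real space $L_p[0,1]$ and subspaces $M_0\subset M_1\subset\cdots$, with $\dim M_n\le n$, such that $E_n=\operatorname{dist}(f,M_n)\to0$,*

$$\sum_{n\geq1}(E_{n-1}^p-E_n^p)\gamma_n<\infty,\qquad\text{and}\qquad\sup_n|P_{M_n}f|=\infty\quad\text{a.e.}$$

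**Proof.** We work on a countable product of the spaces of Lemma 3.1, which is isomorphic to $[0,1]$. Integers $N_k$ will be chosen below. Put $n_0=0$, $n_k=n_{k-1}+N_k+1$ and $\alpha_k=k(\log N_k)^{-2/p}$.

On the $k$th factor, let $r^k_0,\dots,r^k_{N_k}$ be the functions of the lemma for $N=N_k$, multiplied by $\alpha_k$. Put $r^k_{N_k+1}=0$. List the differences $r^k_{i-1}-r^k_i$ in order of $k$ and then of $i$, and let $M_n$ be the span of the first $n$ of them. Put $f_k=r_0^1+\dots+r_0^k\in M_{n_k}$. Independence and Lemma 2.1 give

$$P_{M_{n_{k-1}+i}}f_k=f_k-r_i^k,\qquad0\le i\le N_k .$$

By continuity there is $\delta_k>0$ such that $\|g-f_k\|_p\le\delta_k$ implies $\max_{n\le n_k}|P_{M_n}g-P_{M_n}f_k|\le1$ outside a set of measure $2^{-k}$.

Choose the $N_k$ successively so that $\gamma_{n_k}\alpha_k^p\le2^{-k}$, $\alpha_{k+1}\le\alpha_k/2$ and $2C\alpha_{k+1}\le\delta_k$, with $C$ as in Lemma 3.1. This is possible if $n_k$ is taken far enough along a sequence that realizes the lower limit.

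Then $f_k$ converges to some $f$, in norm and a.e., and $\|f-f_k\|_p\le2C\alpha_{k+1}$. Hence $E_n\to0$, and the indices $n_{k-1}<n\le n_k$ contribute at most $\gamma_{n_k}E_{n_{k-1}}^p\le(2C)^p2^{-k}$ to the series. The events $\{\max_i|r_i^k|\ge ck\}$ are independent and have probability at least $1/2$. The two Borel–Cantelli lemmas now give $\sup_n|P_{M_n}f|=\infty$ a.e. □

## 4. An extremal problem in the Hardy space

From now on $p\ne2$. In this section we solve, asymptotically, the problem that will determine the low frequency part of the error.

Fix a $C^\infty$ probability density $\varrho$ on $\mathbb C$ that is radial, nonincreasing in $|w|$ and supported in $\overline{\mathbb D}$. Put

$$\Phi=\tfrac1p|\cdot|^p*\varrho,\qquad\psi=\Delta\Phi=p\,|\cdot|^{p-2}*\varrho>0 .$$

The function $\Phi$ is smooth and radial, and

$$D^2\Phi(w)\ge c(1+|w|)^{p-2}\,\mathrm{Id},\qquad|D^k\Phi(w)|\le C_k(1+|w|)^{p-k}. \tag{2}$$

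For $0<\varepsilon<1$ and $a=1-\varepsilon$, put

$$\beta_\varepsilon(y)=\frac{y+a}{1+ay}-a,\qquad y\in\overline{\mathbb D}.$$

This function is analytic, vanishes at $0$ and has modulus at most $2$.

**Lemma 4.1.** *For $|\lambda|=1$,*

$$\int_{\mathbb T}\Phi(w+\lambda\beta_\varepsilon(y))\,dm(y)=\Phi(w)+\varepsilon H_\varepsilon(\bar\lambda w),$$

*where $H_\varepsilon\ge0$ and $|D^kH_\varepsilon(w)|\le C(1+|w|)^{p-2-k}$ for $k=0,1,2$. As $\varepsilon\to0$, $\nabla H_\varepsilon\to\nabla H$ locally uniformly, for a smooth function $H$. Moreover, $\nabla H(0)\neq0$, and $H$ is not constant on any circle $|w|=\rho>0$.*

**Proof.** Green's formula gives the identity with

$$H_\varepsilon(w)=\frac1{2\pi\varepsilon}\int_{\mathbb D}\log\Big|\frac{1-a\zeta}{\zeta-a}\Big|\,\psi(w+\zeta-a)\,dA(\zeta).$$

The nonnegative kernel in this formula has total mass $(1-a^2)/(4\varepsilon)\le1/2$, so the bounds follow from (2). The kernel converges pointwise to $(1-|\zeta|^2)/(2\pi|1-\zeta|^2)$, which has mass $1/2$. Since the masses converge too, the kernel converges in $L_1(\mathbb D)$. We may therefore take

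$$H(w)=\frac1{2\pi}\int_{\mathbb D}\frac{1-|\zeta|^2}{|1-\zeta|^2}\,\psi(w+\zeta-1)\,dA(\zeta).$$

Reflection in the imaginary axis gives

$$\partial_1\psi(w)=p\int_{\operatorname{Re}\zeta>0}\big(|w-\zeta|^{p-2}-|w+\bar\zeta|^{p-2}\big)\,\partial_1\varrho(\zeta)\,dA(\zeta).$$

For $\operatorname{Re}w>0$, this is nonzero and has the sign of $p-2$. Thus $\psi$ is strictly monotone in $|w|$, and $\partial_1\psi$ has a fixed strict sign on each of the two half-planes $\pm\operatorname{Re}w>0$. As $\operatorname{Re}(\zeta-1)<0$ on $\mathbb D$, it follows that $\partial_1H(0)\ne0$ and that $H(\rho)\ne H(-\rho)$ for $\rho>0$. □

The last two assertions of the lemma are the only place where $p\ne2$ is needed.

Given $\varepsilon$, a measurable set $S\subset\mathbb T$ and a measurable function $\lambda:\mathbb T\to\mathbb T$, put

$$h_x(w)=1_S(x)\,H_\varepsilon\big(\overline{\lambda(x)}\,w\big),$$

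and consider the problem

$$(\mathrm P_S)\qquad\min_{u\in H^p}\int_{\mathbb T}(\Phi+\varepsilon h_x)(u(x))\,dm(x).$$

By Lemma 4.1 the functional is continuous, strictly convex and coercive, so there is a unique solution $u$. The function

$$v(x)=\nabla\Phi(u(x))+\varepsilon\nabla h_x(u(x))$$

belongs to $L_q$, and the Euler equation says that

$$\hat v(k)=0\qquad\text{for all }k\ge0. \tag{3}$$

Jensen's inequality and comparison with the zero function show that the value of $u$ at the centre of the disc satisfies $\Phi(u(0))\le\Phi(0)+C\varepsilon$. Hence $u(0)\to0$ as $\varepsilon\to0$, uniformly in $S$ and $\lambda$.

**Lemma 4.2.** *Let $B>0$, and let $\varepsilon$ be sufficiently small in terms of $p$ and $B$. Let $u$ solve $(\mathrm P_S)$, let $z\in\mathbb D$, and suppose that $w=u(z)$ satisfies $|w|\le B$. Put $\varphi_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$. Then*

$$\int|u-w|\,d\omega_z=O(\varepsilon) \tag{4}$$

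*and*

$$\tfrac12\psi(w)(1-|z|^2)\,u'(z)=-\varepsilon\int\overline{\varphi_z(e^{ix})}\,\nabla h_x(w)\,d\omega_z(x)+O(\varepsilon^2). \tag{5}$$

*The implied constants depend only on $p$ and $B$.*

**Proof.** In this proof $c$ and $C$ may depend on $B$. By (3), $\bar v\in H^q$. If $g\in H^p$ and $g(z)=0$, then $g\,\overline{(v-\nabla\Phi(w))}$ belongs to $H^1$ and vanishes at $z$. Hence

$$\int\bar g\,\big(v-\nabla\Phi(w)\big)\,d\omega_z=0. \tag{6}$$

Put $d=|u-w|$ and $I=\int d^2(1+d)^{p-2}\,d\omega_z<\infty$. Take $g=u-w$ in (6) and pass to real parts. By (2), Lemma 4.1 and the Cauchy–Schwarz inequality,

$$cI\le C\varepsilon\int d(1+d)^{p-3}\,d\omega_z\le C\varepsilon I^{1/2}\Big(\int(1+d)^{p-4}\,d\omega_z\Big)^{1/2}\le C\varepsilon I^{1/2}(1+I)^{1/2}.$$

Thus $I\le C\varepsilon^2$ for small $\varepsilon$. Treating $d\le1$ and $d>1$ separately, we get $\int d\,d\omega_z\le C(I^{1/2}+I)$. This proves (4).

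The Hessian of $\Phi$ at $w$ acts by $\xi\mapsto\frac12\psi(w)\xi+\mu\bar\xi$ for some $\mu\in\mathbb C$. Use Taylor's formula for $d\le1$ and the growth bounds for $d>1$. We obtain

$$v-\nabla\Phi(w)=\tfrac12\psi(w)(u-w)+\mu\,\overline{(u-w)}+\varepsilon\nabla h_x(w)+O\big(d^2(1+d)^{p-2}+\varepsilon d\big).$$

The remainder has $\omega_z$-integral $O(\varepsilon^2)$. Now take $g=\varphi_z$ in (6). Since $\overline{\varphi_z}=1/\varphi_z$ on $\mathbb T$,

$$\int\overline{\varphi_z}\,(u-w)\,d\omega_z=(1-|z|^2)u'(z),\qquad\int\overline{\varphi_z\,(u-w)}\,d\omega_z=0 .$$

This proves (5). □

Equation (5) will lead to the vector fields

$$Z_\lambda(w)=\frac{i\,\lambda\,\nabla H(\bar\lambda w)}{\pi\psi(w)},\qquad|\lambda|=1 .$$

Each of them preserves the level curves of $H(\bar\lambda w)$. By switching between them one can move arbitrarily far from the origin.

**Lemma 4.3.** *For every $A>0$ there are unimodular numbers $\lambda_1,\dots,\lambda_L$, a number $\theta\in(0,1/2)$, and times $0=\sigma_0<\sigma_1<\dots<\sigma_L$, such that the solution of*

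$$W'(\sigma)=\sum_{k:\ \sigma<\sigma_k}\theta^kZ_{\lambda_k}(W(\sigma)),\qquad W(0)=0, \tag{7}$$

*exists on $[0,\sigma_L]$ and satisfies $|W(\sigma_L)|>A$.*

**Proof.** Consider the points that can be reached from $0$ by following finitely many of the fields $Z_\lambda$ in succession, forward in time. This set is invariant under rotations. Let $\rho$ be the supremum of the moduli of its points. Since $\nabla H(0)\neq0$, we have $\rho>0$.

Suppose that $\rho<\infty$. On the circle $|w|=\rho$ the tangential derivative of $H$ takes both signs, so $Z_1$ points strictly outward at some $w_0$ on this circle. Every trajectory of $Z_1$ starting close enough to $w_0$ leaves the closed disc of radius $\rho$. By rotation invariance there are reachable points arbitrarily close to $w_0$, which is a contradiction.

Hence, by following certain fields $Z_{\lambda_1},\dots,Z_{\lambda_L}$ for times $\tau_1,\dots,\tau_L>0$, we reach a point of modulus greater than $A$. Put $\sigma_k-\sigma_{k-1}=\tau_k\theta^{-k}$. On the $k$th interval, after multiplying time by $\theta^k$, the field in (7) becomes

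$$Z_{\lambda_k}+\sum_{l>k}\theta^{l-k}Z_{\lambda_l}.$$

As $\theta\to0$ this tends to $Z_{\lambda_k}$ locally uniformly. Continuous dependence of solutions shows that any sufficiently small $\theta$ will do. □

**Theorem 4.1.** *Let $1<p<\infty$, $p\ne2$, and $A>0$. There are $\varepsilon\in(0,1)$, a measurable function $\lambda:\mathbb T\to\mathbb T$ and measurable sets $S_0\supset S_1\supset\dots\supset S_N$ such that the solutions $u_j$ of $(\mathrm P_{S_j})$ satisfy*

$$m\{\max_j|u_j|>A\}\ge3/8 .$$

**Proof.** Apply Lemma 4.3 with $A+1$ in place of $A$, and put $B=\max|W|+1$. These data stay fixed while $\varepsilon\to0$, and constants may depend on them. Put $\ell_k=e^{-\sigma_k/\varepsilon}$. Parametrize the radius $r$ by

$$\sigma=\varepsilon\log\frac{1+r}{1-r}\in[0,\sigma_L],$$

so that $1-r$ is comparable to $e^{-\sigma/\varepsilon}$.

Choose disjoint intervals $I_k\subset[0,1)$ of lengths $\theta^k$, $1\le k\le L$. For an integer $K$ to be fixed, put

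$$B_k=\{x\in[0,2\pi):\ Kx/(2\pi)\in I_k\ \ (\mathrm{mod}\ 1)\}.$$

Let $\lambda(x)=\lambda_k$ on $B_k$, and let $\lambda(x)=1$ elsewhere. For $t\in[\pi/2,3\pi/2]$ put

$$S(t)=\bigcup_{k=1}^L\ B_k\cap(t+\ell_k,2\pi).$$

These sets decrease as $t$ increases. Let $u^t$ solve $(\mathrm P_{S(t)})$, and put $w_t(\sigma)=u^t(re^{it})$.

We have $dr/d\sigma=(1-r^2)/(2\varepsilon)$. For $z=re^{it}$ we also have $e^{it}\overline{\varphi_z(e^{ix})}=\overline{\varphi_r(e^{i(x-t)})}$. As long as $|w_t|\le B$, formula (5) therefore gives

$$\psi(w_t)\,w_t'=-\sum_{k=1}^Lb_k(t,\sigma)\,\lambda_k\nabla H_\varepsilon(\bar\lambda_kw_t)+O(\varepsilon), \tag{8}$$

where

$$b_k(t,\sigma)=\int_{t+\ell_k}^{2\pi}1_{B_k}(x)\,\overline{\varphi_r(e^{i(x-t)})}\,d\omega_{re^{it}}(x).$$

For fixed $\varepsilon$, the kernels against which $1_{B_k}$ is integrated form a compact subset of $L_1$. Also $1_{B_k}\to\theta^k$ in the weak* topology as $K\to\infty$. Fix $K=K(\varepsilon)$ so large that replacing $1_{B_k}$ by $\theta^k$ changes every $b_k(t,\sigma)$ by at most $\varepsilon$.

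Now fix $\sigma>0$ and let $\varepsilon\to0$. The following limits are uniform in $t$.

- If $\sigma>\sigma_k$, then $(1-r)/\ell_k\to0$. The harmonic measure of $(t+\ell_k,2\pi)$ tends to zero, so $b_k\to0$.
- If $\sigma<\sigma_k$, then $r\to1$ and $\ell_k/(1-r)\to0$. The arc $(t+\ell_k,2\pi)$ differs from the half-circle $(t,t+\pi)$ by a set whose harmonic measure tends to zero. The map $\varphi_r$ preserves the upper half-circle and carries $\omega_r$ to $m$. Hence
$$b_k\to\theta^k\int_0^\pi e^{-is}\,\frac{ds}{2\pi}=-\frac{i\theta^k}\pi .$$

Since $|b_k|\le1$, dominated convergence shows that (8) is equation (7) with an additive error whose integral in $\sigma$ tends to zero, uniformly in $t$. Also $w_t(0)\to0$ uniformly in $t$. Apply Gronwall's inequality up to the first time at which $|w_t|=B$. For small $\varepsilon$ it shows that this time is never reached, and that $w_t\to W$ uniformly in $\sigma$ and $t$. In particular, for small $\varepsilon$,

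$$|w_t(\sigma_L)|>A+1\qquad\text{for all }t\in[\pi/2,3\pi/2].$$

Put $\ell=\ell_L$. When $\sigma=\sigma_L$, the density of $\omega_{re^{it}}$ is at least $c/\ell$ on $[t,t+\ell)$. By (4),

$$\frac1\ell\int_t^{t+\ell}|u^t(x)-w_t(\sigma_L)|\,dx=O(\varepsilon).$$

So, for small $\varepsilon$, we have $|u^t|>A$ on at least three quarters of $[t,t+\ell)$.

Take $t_j=\pi/2+j\ell$ for $0\le j\le N=\lfloor\pi/\ell\rfloor$, and put $S_j=S(t_j)$. The arcs $[t_j,t_j+\ell)$ are disjoint and have total length at least $\pi$. This completes the proof. □

## 5. Divergence of the polynomials of best approximation

Let $Q_n$ be the metric projection of the complex space $L_p(\mathbb T)$ onto $\operatorname{span}\{1,z,\dots,z^n\}$. If $f\in H^p$, then $Q_nf\to f$ in norm. For $p=2$, $Q_nf$ is the $n$th partial sum of the Taylor series, and it converges a.e. by Carleson's theorem.

**Lemma 5.1.** *Let $1<p<\infty$, $p\neq2$. For every $A>0$ there are an analytic polynomial $f$ with $\|f\|_\infty\le3$ and an integer $D$ such that*

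$$m\{\max_{1\le n\le D}|Q_nf|>A\}>1/3 .$$

**Proof.** We first construct exact decompositions on a torus of high dimension. We then return to the circle by the standard lacunary substitution (compare [6]).

Apply Theorem 4.1 with $A+4$ in place of $A$, and put $S_{N+1}=\emptyset$. On $\mathbb T^{N+4}$ use the coordinates $(x,y_1,\dots,y_{N+3})$, where the $y_k$ are unimodular complex numbers. Choose a measurable function $\chi:\mathbb T\to[0,1]$ such that $\chi(y_{N+2})y_{N+3}$ has distribution $\varrho\,dA$. Define

$$a_k=1_{S_{k-1}\setminus S_k}(x)\,\lambda(x)\,\beta_\varepsilon(y_k),\qquad1\le k\le N+1,$$

$$F=\sum_{k=1}^{N+1}a_k+\chi(y_{N+2})y_{N+3},\qquad G_j=\sum_{k=1}^{j}a_k-u_j(x),\quad0\le j\le N.$$

The $a_k$ have disjoint supports. Therefore $|F|\le3$, and $\max_j|G_j|>A+2$ on a set of measure at least $3/8$.

Let $\Lambda\subset\mathbb Z^{N+4}$ consist of zero and of all $\xi=(\xi_0,\dots,\xi_{N+3})$ whose last nonzero coordinate is positive. Let $\Lambda_j$ consist of those $\xi\in\Lambda$ with $\xi_k=0$ for all $k>j$. The spectrum of $F$ lies in $\Lambda$, and that of $G_j$ lies in $\Lambda_j$.

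The function

$$\phi_j=J_p(F-G_j)=J_p\Big(u_j(x)+\sum_{k>j}a_k+\chi(y_{N+2})y_{N+3}\Big)$$

does not depend on $y_1,\dots,y_j$. By Lemma 4.1, its mean over all the $y$ variables is the function $v$ associated with $(\mathrm P_{S_j})$. Hence, by (3), the spectrum of $\phi_j$ does not meet $\Lambda_j$.

Choose $\eta>0$ with $(N+1)\eta^p<0.02$. Let $\delta$ be given by Lemma 2.2 for this $\eta$ and $B=1+\max_j\|F-G_j\|_p$. Replace $F,G_j,\phi_j$ by their product Fejér means $F^*,G_j^*,\phi_j^*$ of a high order. The spectral inclusions persist, $|F^*|\le3$, and we can ensure that

$$\|F^*-G_j^*\|_p<B,\qquad\|J_p(F^*-G_j^*)-\phi_j^*\|_q<\delta,\qquad\operatorname{meas}\{\max_j|G_j^*|>A+1\}>0.36 . \tag{9}$$

Substitute $e^{ix}=z$ and $y_k=z^{T^k}$, where $T$ is a large integer. Call the resulting functions $f,g_j,\tilde\phi_j$, and put $n_j=\lfloor T^{j+1}/2\rfloor$. A frequency $\xi$ becomes $\sum_k\xi_kT^k$. Only finitely many $\xi$ occur. For large $T$, this number is therefore nonnegative exactly when $\xi\in\Lambda$, and it lies in $[0,n_j]$ exactly when $\xi\in\Lambda_j$. Thus $f$ is an analytic polynomial, $g_j$ is an analytic polynomial of degree at most $n_j$, and $\tilde\phi_j$ annihilates all analytic polynomials of degree at most $n_j$.

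As $T\to\infty$, the image of $m$ under $z\mapsto(z,z^T,\dots,z^{T^{N+3}})$ converges weakly to Haar measure, as one checks on characters. The functions in (9) are continuous and the set in (9) is open. Hence (9) holds for $f,g_j,\tilde\phi_j$ when $T$ is large.

Lemma 2.2 gives $\|Q_{n_j}f-g_j\|_p\le\eta$. By Chebyshev's inequality, $\max_j|Q_{n_j}f|>A$ on a set of measure greater than $0.34$. Take $D=n_N$. □

**Theorem 5.1.** *Let $1<p<\infty$ and $p\ne2$. The functions $f\in A(\mathbb D)$ for which*

$$\sup_n|Q_nf(z)|=\infty\quad\text{for almost every }z\in\mathbb T$$

*form a residual subset of $A(\mathbb D)$.*

**Proof.** For a positive integer $A$ and an arc $I$ with rational endpoints, put

$$\mathcal U_{A,I}=\Big\{f\in A(\mathbb D):\ m\big(I\cap\{\sup_n|Q_nf|>A\}\big)>\tfrac16\,m(I)\Big\}.$$

Each $Q_n$ is continuous and takes values in a finite-dimensional space of polynomials. By Fatou's lemma, $\mathcal U_{A,I}$ is open.

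To see that it is dense, take an analytic polynomial $g$ and $\delta>0$. Let $f$ be given by Lemma 5.1 with $(A+\|g\|_\infty)/\delta$ in place of $A$. For $K>\deg g$ and $n\ge1$, Lemma 2.1 gives

$$Q_{Kn}\big(g+\delta f(z^K)\big)=g+\delta\,(Q_nf)(z^K).$$

For every measurable $E$, we have $m(I\cap\{z:z^K\in E\})\to m(I)m(E)$ as $K\to\infty$. Hence $g+\delta f(z^K)\in\mathcal U_{A,I}$ for large $K$. This function is within $3\delta$ of $g$.

By Baire's theorem the intersection of the sets $\mathcal U_{A,I}$ is residual. If $f$ belongs to it, each set $\{\sup_n|Q_nf|>A\}$ fills at least one sixth of every arc. By the Lebesgue density theorem, it has full measure. □

We now turn to real functions. Let $P_n$ be the metric projection of the real space $L_p(\mathbb T^d)$ onto the real trigonometric polynomials with spectrum in $[-n,n]^d$. For $p=2$ these are the cubic partial sums, which converge a.e. [9,17].

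**Theorem 5.2.** *Let $d\ge2$, $1<p<\infty$ and $p\ne2$. The real continuous functions $F$ for which $\sup_n|P_nF|=\infty$ almost everywhere form a residual subset of the real space $C(\mathbb T^d)$.*

**Proof.** Take $f$ and $D$ from Lemma 5.1. Fix integers $K>D$ and $b\ge KD$, and put

$$\theta=b(x_1+x_2),\qquad\tau=Kx_1-x_2,\qquad F=\operatorname{Re}\big(e^{i\theta}\,\overline{f(e^{i\tau})}\big).$$

We claim that

$$P_{b+n}F=\operatorname{Re}\big(e^{i\theta}\,\overline{(Q_nf)(e^{i\tau})}\big),\qquad1\le n\le D. \tag{10}$$

The right side has frequencies $\pm(b-kK,\,b+k,0,\dots,0)$ with $0\le k\le n$. These lie in the cube $[-b-n,b+n]^d$.

Put $r=f-Q_nf$ and $\phi=J_p\big(\operatorname{Re}(e^{i\theta}\,\overline{r(e^{i\tau})})\big)$. As a function of $(\theta,\tau)$, $\phi$ contains only odd harmonics in $\theta$. The coefficient of $e^{i\theta}$ is a constant multiple of $\overline{J_p(r(e^{i\tau}))}$. The frequencies of $\phi$ on $\mathbb T^d$ therefore have the form

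$$\xi=\pm(ab-kK,\ ab+k,0,\dots,0),\qquad a=1,3,5,\dots,\quad k\in\mathbb Z,$$

and Lemma 2.1 shows that $k\notin[0,n]$ when $a=1$. Each such $\xi$ lies outside the cube:

- If $a=1$ and $k<0$, then $|\xi_1|\ge b+K>b+n$.
- If $a=1$ and $k>n$, then $|\xi_2|>b+n$.
- If $a\ge3$, then $|\xi_1+K\xi_2|=ab(1+K)>(1+K)(b+n)$.

Thus (10) follows from Lemma 2.1.

The map $x\mapsto(\theta,\tau)$ carries Haar measure to Haar measure on $\mathbb T^2$. Moreover, $|\cos|\ge1/2$ on two thirds of a period. Hence $\|F\|_\infty\le3$, while $\max_{1\le n\le D}|P_{b+n}F|>A/2$ on a set of measure greater than $2/9$.

For a real trigonometric polynomial $g$, all $n\ge1$ and all large integers $T$, Lemma 2.1 gives

$$P_{Tn}\big(g+\delta F(T\,\cdot)\big)=g+\delta\,(P_nF)(T\,\cdot).$$

Since $2/9>1/6$, the category argument of Theorem 5.1 applies with cubes in place of arcs. □

**Remark.** Both constructions use one edge of the spectrum that stays fixed while another moves. They give no information about the symmetric spectra $[-n,n]$ in one variable. Theorem 3.1 applies to the chains in Theorems 5.1 and 5.2, and gives a.e. convergence whenever $E_n=O((\log n)^{-\alpha})$ for some $\alpha>2/p$. We do not claim that the multiplier $\log^2n$ is optimal for these two particular chains.
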